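# Waiting Times as Importance Weights: A Sharp Analysis of the Stochastic Average Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic average gradient method (SAG) minimizes a sum of $n$ smooth convex functions by stepping along the sum of their most recently computed gradients. Its fast rate has been established for uniform sampling, smooth objectives and conservative step sizes. Its inventors asked whether the analysis extends to proximal steps, to non-uniform sampling and to the step size used in practice. We answer all three questions. We observe that SAG reuses each gradient for a geometrically distributed number of rounds, and so performs the Geometric Resampling of Neu and Bartók. The second moment of this waiting time limits the step size, and a potential function gives a short convergence proof. We show that proximal SAG converges at the rate of importance-weighted methods under arbitrary sampling, although its update never uses the sampling probabilities. With Lipschitz sampling it needs $O((n+\bar L/\mu)\log(1/\varepsilon))$ gradients, where $\bar L$ is the average smoothness constant. For uniform sampling we find the exact range of step sizes that guarantee convergence in expectation, namely $\gamma<2n/((2n-1)L_{\max})$.

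**Keywords:** finite-sum optimization, stochastic average gradient, proximal methods, arbitrary sampling, geometric resampling

## 1 Introduction

A stochastic gradient method that samples the terms of a sum unevenly normally divides each gradient by the probability of drawing it. The SAG method of Le Roux, Schmidt and Bach (2012) makes no such correction. It stores the last gradient seen for each term and follows the sum of the stored gradients. It can therefore run when the probabilities are unknown, as happens when the terms belong to devices that report at their own pace. However, its search direction is biased, which has made the method hard to analyze beyond its basic form.

In this paper we relate SAG to an idea from bandit learning. Neu and Bartók (2016) showed that an inverse probability can be replaced by the number of draws needed for an outcome to recur, at the cost of a factor of at most two in the second moment. They called this *Geometric Resampling* (GR). We observe that SAG applies exactly these weights, and we show that their first two moments determine its admissible step sizes. The rest of this section gives the setting, the earlier work and our results.

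### 1.1 Finite-Sum Optimization with Sample Access

We consider the problem of minimizing
$$F(x)=f(x)+h(x),\qquad f(x)=\sum_{i=1}^n f_i(x),$$
over $x\in\mathbb R^d$. Each $f_i$ is convex with an $L_i$-Lipschitz gradient, where $L_i>0$. The function $h$ is proper, closed and convex, and is accessed through
$$\operatorname{prox}_{\gamma h}(z)=\arg\min_x\Big\{h(x)+\tfrac1{2\gamma}\|x-z\|^2\Big\}.$$
The set $X^*$ of minimizers is assumed nonempty, and $F^*$ is the minimum value. We absorb the customary factor $1/n$ into the $f_i$, so the usual average and maximal smoothness constants are
$$\bar L=\sum_iL_i,\qquad L_{\max}=n\max_iL_i .$$
For linear rates we assume *quadratic growth* with a constant $\mu>0$:
$$F(x)-F^*\ge\tfrac\mu2\operatorname{dist}(x,X^*)^2\quad\text{for all }x. \tag{1}$$
This condition is weaker than $\mu$-strong convexity.

In round $t=1,2,\dots$, the method holds a point $x_t$. A random set $S_t\subseteq\{1,\dots,n\}$ is drawn, and the method receives $\nabla f_i(x_t)$ for $i\in S_t$. Until Section 5 the sets are i.i.d., with arbitrary dependence among the indices within a set. We write
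$$q_i=\mathbb P[i\in S_t]>0,\qquad q=\min_iq_i .$$
The sampling is *serial* if $S_t=\{I_t\}$ is a singleton, and *uniform* if it is serial with $q_i=1/n$.

### 1.2 Related Work

SAG is a randomized form of the incremental aggregated gradient method of Blatt, Hero and Gauchman (2007). For uniform sampling, $h=0$ and step size $1/(16L_{\max})$, Schmidt, Le Roux and Bach (2017) proved the complexity $O((n+L_{\max}/\mu)\log(1/\varepsilon))$ by a long, computer-aided argument. Their paper discusses three extensions that this argument does not cover:

- **Proximal steps.** Does the same rate hold when $h\ne0$?
- **Non-uniform sampling.** Does sampling according to the smoothness constants replace $L_{\max}$ by $\bar L$? They supported this with a heuristic and with experiments.
- **Larger steps.** Does the step size $1/L_{\max}$, which they found to work well, always give convergence?

Much of the later work changed the algorithm. SAGA (Defazio, Bach and Lacoste-Julien, 2014) removes the bias with an inverse-probability weight and supports proximal steps. The dependence on $\bar L$ was proved for proximal SVRG by Xiao and Zhang (2014), and for versions of SAGA by Schmidt et al. (2015) and Gower, Richtárik and Bach (2021). Qian, Qu and Richtárik (2019) treat SAGA under arbitrary sampling. All of these methods use the sampling probabilities in their updates.

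For SAG itself, the closest results that we know are the following. Morin and Giselsson (2022) prove convergence for step sizes below $1/(2L_{\max})$, with uniform sampling and $h=0$. Driggs, Liang and Schönlieb (2022) analyze proximal SAG with a step size that shrinks with $n$. One can also regard stored gradients as delayed gradients and apply the bound of Vanli, Gürbüzbalaban and Ozdaglar (2018). This covers proximal steps and uneven sampling, but multiplies the condition number by the largest delay. Under serial sampling, the resulting complexity is no better than that of full gradient descent.

Several of our ingredients have precedents. Waiting times along an observed sequence serve as importance weights in the sleeping-bandit estimator of Neu and Valko (2014). Wang and Ji (2024) estimate aggregation weights in federated learning from the gaps between participations. Aggregated lower models and their Bregman errors appear in Mairal (2015) and Lan and Zhou (2018). Adding a kinetic term to a potential is standard for momentum methods.

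### 1.3 Our Results

We analyze SAG without altering its gradient estimate. To our knowledge, the following results are the first to answer the three questions above.

- Under any sampling, proximal SAG converges at rate $O(1/T)$, and linearly under (1), with the step sizes of importance-weighted methods (Theorem 2). This gives the expected rates for proximal steps and for Lipschitz sampling (Corollary 4).
- Under uniform sampling, SAG converges in expectation on every instance if and only if $\gamma<2n/((2n-1)L_{\max})$ (Theorem 3). This range contains $1/L_{\max}$.
- The rates persist when the sampling distribution depends on the history and does not rise too quickly (Theorem 11).

Table 1 compares these results with earlier ones.

| | Earlier bounds for SAG | This paper |
|---|---|---|
| Uniform sampling, $h=0$ | $n+L_{\max}/\mu$ | $n+L_{\max}/\mu$ |
| Uniform sampling, any $h$ | $n\bar L/\mu$ | $\boldsymbol{n+L_{\max}/\mu}$ |
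| Lipschitz sampling, any $h$ | $n\bar L/\mu$ | $\boldsymbol{n+\bar L/\mu}$ |
| Limit on $\gamma L_{\max}$, uniform sampling | $1/2$, for $h=0$ | $\boldsymbol{2n/(2n-1)}$, **exact, any** $h$ |

*Table 1: Gradient complexities up to constant and logarithmic factors, and step-size limits. Bold entries are new.*

## 2 SAG as Geometric Resampling

We first explain the idea for serial sampling with $h=0$ and $n\ge2$. In round $t$, SAG overwrites the stored gradient of $f_{I_t}$ by $\nabla f_{I_t}(x_t)$. It then subtracts $\gamma$ times the sum of all stored gradients from $x_t$.

The gradient computed in round $s$ is thus used
$$K_s=\min\{k\ge1:I_{s+k}=I_s\}$$
times. If the stored gradients start at zero, then
$$x_{T+1}=x_1-\gamma\sum_{s=1}^T\min\{K_s,\,T+1-s\}\,\nabla f_{I_s}(x_s).$$
Given the past and $I_s=i$, the variable $K_s$ is geometric, with
$$\mathbb E[K]=\frac1{q_i},\qquad \mathbb E[K^2]=\frac{2-q_i}{q_i^2}. \tag{2}$$
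Hence $K_s\nabla f_{I_s}(x_s)$ is the GR estimate of $\nabla f(x_s)$, and it is unbiased. Future rounds supply the resamples, and the horizon acts as the cap.

This suggests that the step size should be limited by the moments in (2). They do give a necessary condition.

**Proposition 1.** *Let $f_j(x)=L_jx_j^2/2$ on $\mathbb R^n$, where $x_j$ is the $j$th coordinate, and let $h=0$. Start in round $0$ at $(1,\dots,1)$ with all gradients stored at that point. If for some $i$*
$$\gamma L_i\ \ge\ \frac{2\,\mathbb E[K]}{\mathbb E[K^2]}=\frac{2q_i}{2-q_i},$$
*then $\liminf_t\mathbb E[F(x_t)-F^*]>0$.*

*Proof.* Let $z_t$ be the $i$th coordinate of the iterate in round $t$, and count round $0$ as a draw of $i$. If consecutive draws of $i$ occur in rounds $s$ and $s+k$, then $z_{s+k}=(1-\gamma L_ik)z_s$.

Put $b_0=1$ and $b_t=\mathbb E[z_t^2\mathbf 1\{I_t=i\}]=q_i\mathbb E[z_t^2]$ for $t\ge1$. Splitting according to the last draw of $i$ before round $t$ gives
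$$b_t=\sum_{k=1}^tw_kb_{t-k},\qquad w_k=q_i(1-q_i)^{k-1}(1-\gamma L_ik)^2 .$$
By (2) and the assumption, $\sum_kw_k=\mathbb E[(1-\gamma L_iK)^2]\ge1$. Choose $\lambda\in(0,1]$ with $\sum_kw_k\lambda^k=1$. The distribution $(w_k\lambda^k)_k$ has finite mean, and it is aperiodic because at most one $w_k$ vanishes. By the renewal theorem (Lemma 13), $\lambda^tb_t$ has a positive limit. The claim follows from $F(x_t)-F^*\ge L_iz_t^2/2$. ∎

Sufficiency is harder. SAG applies each weight over many rounds, during which the other terms also move the iterate. The example does, however, illustrate what we track.

Consider one coordinate with current value $z$ and a gradient stored at $\phi$, so that its next step is $v=-\gamma L_i\phi$. By memorylessness, its value at the next draw of $i$ is $z+Kv$ with $K$ geometric. At $\gamma=q_i/L_i$, the moments (2) give
$$q_i\,\mathbb E\Big[\frac{L_i}2(z+Kv)^2\Big]=q_i\cdot\frac{L_i}2(z-\phi)^2+(1-q_i)\frac{v^2}{2\gamma}. \tag{3}$$
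The first term is $q_i$ times the error of the stored tangent at the current point. The second comes from the variance of the GR weight and is essentially a kinetic energy. Both terms make sense for general convex functions, and together they resemble our main potential.

## 3 Proximal SAG under Arbitrary Sampling

We describe the memory of the method by affine functions $\ell_{t,i}\le f_i$ with slopes $y_{t,i}$. Only the slopes are stored. The initial functions $\ell_{0,i}$ may be any affine minorants. Tangents at arbitrary points are allowed, and so is the usual choice $y_{0,i}=0$ when $f_i$ is bounded below. We write $\ell_t=\sum_i\ell_{t,i}$ and $g_t=\sum_iy_{t,i}$.

> **Algorithm 1: Proximal SAG**
>
> **Input:** step size $\gamma>0$, point $x_0\in\operatorname{dom}h$, affine minorants $\ell_{0,i}$.
>
> Set $x_1=\operatorname{prox}_{\gamma h}(x_0-\gamma g_0)$. For $t=1,2,\dots$:
> 1. Observe $S_t$.
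> 2. For $i\in S_t$, let $\ell_{t,i}$ be the tangent of $f_i$ at $x_t$, so that $y_{t,i}=\nabla f_i(x_t)$. For $i\notin S_t$, keep $\ell_{t,i}=\ell_{t-1,i}$.
> 3. Set $x_{t+1}=\operatorname{prox}_{\gamma h}(x_t-\gamma g_t)$.

### 3.1 Performance Guarantees

The sampling affects the step size through the single number
$$\Lambda=\max_i\ \mathbb E\Big[\sum_{j\in S_t}\frac{L_j}{q_j}\ \Big|\ i\in S_t\Big].$$
This is a standard bound on the expected smoothness of the importance-weighted function $\sum_{j\in S_t}f_j/q_j$ (cf. Gower et al., 2019). For serial sampling, $\Lambda=\max_iL_i/q_i$. If the indices enter $S_t$ independently, then $\Lambda\le\bar L+\max_iL_i/q_i$.

Write $G_t=F(x_t)-F^*$. Our first result holds for every sampling.

**Theorem 2.** *Suppose that $\sigma=1-\gamma\Lambda>0$, and set*
$$C_0=\frac{\operatorname{dist}(x_0,X^*)^2}{2\gamma}+\frac{G_0}q+\frac4{\sigma q^2}\Big(\frac{\|x_1-x_0\|^2}{2\gamma}+\sum_iq_i\,(f_i-\ell_{0,i})(x_0)\Big).$$
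*Then $x_t$ converges almost surely to a minimizer, and $\sum_{t\ge1}\mathbb E[G_t]\le C_0$. In particular,*
$$\mathbb E\Big[F\Big(\frac1T\sum_{t=1}^Tx_t\Big)\Big]-F^*\le\frac{C_0}T .$$
*If (1) holds, then also*
$$\mathbb E\Big[\frac{\operatorname{dist}(x_t,X^*)^2}{2\gamma}+\frac{G_t}q\Big]\le C_0\Big(1+\frac1N\Big)^{-t},\qquad N=\max\Big\{\frac1{\gamma\mu}+\frac1q,\ \frac4{\sigma q}\Big\}.$$

For serial sampling, the theorem requires $\gamma L_i<q_i$ for all $i$. By Proposition 1, this requirement cannot be relaxed by more than the factor $1/(1-q_i/2)$. Our second result closes the remaining gap for uniform sampling.

**Theorem 3.** *Let the sampling be uniform, with $n\ge2$, and put*
$$\gamma^*=\frac{2n}{(2n-1)L_{\max}} .$$

*(a) If $\gamma<\gamma^*$, then $\sum_t\mathbb E[G_t]<\infty$ and $x_t$ converges almost surely to a minimizer. If $F$ is also strongly convex, then $\mathbb E[G_t]$ decays geometrically.*

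*(b) If $\gamma\ge\gamma^*$, there is a strongly convex quadratic instance, with $h=0$ and the same $n$ and $L_{\max}$, on which $\mathbb E[G_t]$ does not tend to zero.*

### 3.2 Running Time

A round costs $|S_t|$ gradient evaluations, one proximal step and $O(d(1+|S_t|))$ further operations. Tuning requires only an upper bound on $\Lambda$. With $\gamma=1/(2\Lambda)$, the error bound of Theorem 2 falls by a constant factor every $O(1/q+\Lambda/\mu)$ rounds. Two cases answer the first two questions of Section 1.2.

**Corollary 4.** *Assume (1). Then $\mathbb E[G_t]\le\varepsilon$ for all $t\ge(N+1)\log(C_0/\varepsilon)$, where*

*(a) $N=\max\{2L_{\max}/\mu+n,\ 8n\}$ for uniform sampling and $\gamma=1/(2L_{\max})$;*

*(b) $N\le\max\{4\bar L/\mu+2n,\ 16n\}$ for serial sampling with $q_i=\frac12\big(\frac1n+\frac{L_i}{\bar L}\big)$ and $\gamma=1/(4\bar L)$.*

*Proof.* In (a), $\Lambda=L_{\max}$, $q=1/n$ and $\sigma=1/2$. In (b), $\Lambda\le2\bar L$, $q\ge1/(2n)$ and $\sigma\ge1/2$. Apply Theorem 2 with $(1+1/N)^{-1}\le e^{-1/(N+1)}$. ∎

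The constant $C_0$ is easy to bound for the common initializations. If the $\ell_{0,i}$ are tangents at $x_0$, then $x_1$ is an ordinary proximal gradient step with $\gamma\le1/\bar L$. It follows that $\|x_1-x_0\|^2/(2\gamma)\le G_0$, so in both cases
$$C_0\le\frac{\operatorname{dist}(x_0,X^*)^2}{2\gamma}+34n^2G_0 .$$
If instead $f_i\ge0$, $\ell_{0,i}=0$ and $x_0$ minimizes $h$, then $x_1=x_0$ and $G_0\le f(x_0)$. In case (a) this gives $C_0\le L_{\max}\operatorname{dist}(x_0,X^*)^2+9nf(x_0)$.

## 4 Analysis

We treat the two parts of the algorithm separately. Section 4.1 concerns the stored gradients, and Section 4.2 the proximal step. Sections 4.3 and 4.4 combine them to prove Theorems 2 and 3. Standard facts from convex analysis are collected in Lemma 12.

Let $\mathcal F_t$ be generated by $S_1,\dots,S_t$, so that $x_{t+1}$ is $\mathcal F_t$-measurable. Write $\mathbb E_t[\cdot]=\mathbb E[\cdot\mid\mathcal F_{t-1}]$. The *drift* of an adapted process $(X_t)$ is
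$$\Delta X_t=\mathbb E_t[X_t]-X_{t-1},\qquad t\ge1 .$$
For each $t$, all variables below take finitely many values, so their expectations exist. Define
$$v_t=x_{t+1}-x_t,\qquad \delta_{t,i}=\nabla f_i(x_t)-y_{t-1,i},$$
$$D_{t,i}=(f_i-\ell_{t-1,i})(x_t),\qquad A_{t,i}=(f_i-\ell_{t,i})(x_t).$$
The nonnegative numbers $D_{t,i}$ and $A_{t,i}$ are the errors of the stored minorant at $x_t$ before and after the draw. Both $D_{t,i}$ and $\delta_{t,i}$ are $\mathcal F_{t-1}$-measurable. Since $A_{t,i}=D_{t,i}\mathbf 1\{i\notin S_t\}$,
$$\mathbb E_t[A_{t,i}]=(1-q_i)D_{t,i}. \tag{4}$$
Lemma 12(a), applied to $f_i-\ell_{t,i}$, gives
$$\|\nabla f_i(x)-y_{t,i}\|^2\le2L_i\,(f_i-\ell_{t,i})(x)\qquad\text{for all }x\text{ and }t\ge0. \tag{5}$$
In particular, $\|\delta_{t,i}\|^2\le2L_iD_{t,i}$.

### 4.1 Properties of the Stored Gradients

We first bound the second moment of the change in the search direction.

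**Lemma 5.** $\ \mathbb E_t\|g_t-g_{t-1}\|^2\le2\Lambda\sum_iq_i^2D_{t,i}$.

*Proof.* We have $g_t-g_{t-1}=\sum_{i\in S_t}\delta_{t,i}$. By (5) and the Cauchy–Schwarz inequality,
$$\|g_t-g_{t-1}\|^2\le\Big(\sum_{i\in S_t}\sqrt{2L_iD_{t,i}}\Big)^2\le\sum_i2q_iD_{t,i}\,\mathbf 1\{i\in S_t\}\sum_{j\in S_t}\frac{L_j}{q_j}.$$
The conditional expectation of $\mathbf 1\{i\in S_t\}\sum_{j\in S_t}L_j/q_j$ is at most $q_i\Lambda$. ∎

Define the *energy*
$$\mathcal E_t=\frac{\|v_t\|^2}{2\gamma}+\sum_iq_iA_{t,i}.$$
The next lemma is the central step. It shows that the energy decreases in expectation whenever $\gamma\Lambda\le1$, however the terms interact and whatever $h$ is.

**Lemma 6.** *For every $\gamma>0$,*
$$\Delta\mathcal E_t\le-(1-\gamma\Lambda)\sum_iq_i^2D_{t,i}. \tag{6}$$
*If $\gamma\Lambda\le1$, then also*
$$\mathbb E_t[\mathcal E_t]\le\frac{\|v_{t-1}\|^2}\gamma+2\sum_iq_iD_{t,i}. \tag{7}$$

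*Proof.* The proximal map is nonexpansive, so
$$\|v_t\|\le\|v_{t-1}-\gamma(g_t-g_{t-1})\|. \tag{8}$$
Squaring and applying Lemma 5 gives
$$\frac{\mathbb E_t\|v_t\|^2}{2\gamma}\le\frac{\|v_{t-1}\|^2}{2\gamma}-\sum_iq_i\langle\delta_{t,i},v_{t-1}\rangle+\gamma\Lambda\sum_iq_i^2D_{t,i}.$$
The convex function $f_i-\ell_{t-1,i}$ has value $D_{t,i}$ and gradient $\delta_{t,i}$ at $x_t$. Its value at $x_{t-1}$ is $A_{t-1,i}$. Hence
$$\langle\delta_{t,i},v_{t-1}\rangle\ge D_{t,i}-A_{t-1,i}. \tag{9}$$
Substituting (9) and using (4), we obtain
$$\mathbb E_t[\mathcal E_t]\le\mathcal E_{t-1}+\sum_i\big(-q_i+\gamma\Lambda q_i^2+q_i(1-q_i)\big)D_{t,i},$$
which is (6).

For (7), note that (8) implies $\|v_t\|^2\le2\|v_{t-1}\|^2+2\gamma^2\|g_t-g_{t-1}\|^2$. By Lemma 5 and (4), the resulting coefficient of $D_{t,i}$ is $2\gamma\Lambda q_i^2+q_i(1-q_i)\le2q_i$. ∎

### 4.2 General Tools for the Proximal Step

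We measure progress by the distance to the solutions and by the value of the stored model:
$$R_t=\frac{\operatorname{dist}(x_t,X^*)^2}{2\gamma},\qquad M_t=\ell_t(x_t)+h(x_t)-F^*=G_t-\sum_iA_{t,i}.$$

**Lemma 7.** *For every $\gamma>0$ and $x^*\in X^*$,*
$$\frac{\|x_t-x^*\|^2}{2\gamma}\le\frac{\|x_{t-1}-x^*\|^2}{2\gamma}-G_t+\sum_iD_{t,i}. \tag{10}$$
*Moreover,*
$$\Delta R_t\le-G_t+\sum_iD_{t,i},\qquad \Delta M_t\le-\frac{\|v_{t-1}\|^2}\gamma+\sum_iq_iD_{t,i}.$$

*Proof.* Let $\psi=\ell_{t-1}+h-F^*$. The point $x_t$ minimizes the $(1/\gamma)$-strongly convex function $\psi+\|\cdot-x_{t-1}\|^2/(2\gamma)$. Therefore, for all $z$,
$$\psi(x_t)+\frac{\|v_{t-1}\|^2}{2\gamma}+\frac{\|z-x_t\|^2}{2\gamma}\le\psi(z)+\frac{\|z-x_{t-1}\|^2}{2\gamma}.$$
We have $\psi(x_t)=G_t-\sum_iD_{t,i}$ and $\psi(x^*)\le0$, so $z=x^*$ gives (10). Taking $x^*$ closest to $x_{t-1}$ gives the bound on $\Delta R_t$.

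The choice $z=x_{t-1}$ gives $\psi(x_t)\le M_{t-1}-\|v_{t-1}\|^2/\gamma$. By (4), $\mathbb E_t[M_t]=\psi(x_t)+\sum_iq_iD_{t,i}$, which proves the last claim. ∎

Convergence thus reduces to summability of the model errors.

**Lemma 8.** *If $\sum_t\sum_i\mathbb E[D_{t,i}]<\infty$, then $\sum_t\mathbb E[G_t]<\infty$ and $x_t$ converges almost surely to a minimizer.*

*Proof.* Summing (10) proves the first claim. Hence, almost surely, $\sum_{t,i}D_{t,i}<\infty$ and $G_t\to0$. On this event, (10) shows that $\|x_t-x^*\|$ converges for every $x^*\in X^*$. The sequence $(x_t)$ is then bounded and has a cluster point, which lies in $X^*$ by lower semicontinuity. Taking this point as $x^*$ shows that the whole sequence converges to it. ∎

### 4.3 Proof of Theorem 2

Define
$$V_t=R_t+\frac{M_t}q+\frac{4\mathcal E_t}{\sigma q^2},\qquad P_t=\sum_i\Big(\frac{q_i}q\Big)^2D_{t,i}.$$
Since $\mathcal E_t\ge q\sum_iA_{t,i}$, we have $V_t\ge R_t+G_t/q\ge0$. Also $V_0\le C_0$, and
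$$\sum_iD_{t,i}\le\sum_i\frac{q_i}qD_{t,i}\le P_t .$$
Lemmas 6 and 7 therefore give
$$\Delta V_t\le-Q_t,\qquad\text{where}\quad Q_t=G_t+\frac{\|v_{t-1}\|^2}{\gamma q}+2P_t .$$
Summing over $t$ yields $\sum_t\mathbb E[Q_t]\le C_0$. The claims for convex $F$ follow from this, Lemma 8 and Jensen's inequality.

Under (1) we have $R_t\le G_t/(\gamma\mu)$. Using $M_t\le G_t$ and (7),
$$\mathbb E_t[V_t]\le\Big(\frac1{\gamma\mu}+\frac1q\Big)G_t+\frac4{\sigma q}\Big(\frac{\|v_{t-1}\|^2}{\gamma q}+2P_t\Big)\le NQ_t .$$
Hence $(1+1/N)\,\mathbb E_t[V_t]\le V_{t-1}$. Iterating proves the linear rate. ∎

### 4.4 Proof of Theorem 3

In this section $q_i=q=1/n\le1/2$, and we use the common smoothness constant $L=L_{\max}/n$. Put
$$\theta=\frac{2\,\mathbb E[K]}{\mathbb E[K^2]}=\frac{2q}{2-q},\qquad c=\theta\sqrt{q/2}.$$
Then $\gamma^*=\theta/L$, so part (b) is Proposition 1 with all $L_i=L$. For part (a), assume $\gamma L<\theta$. We will use the relations
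$$\theta(1-q/2)=q,\qquad \theta\le2q\le1,\qquad q\theta\le c\le q. \tag{11}$$

The plan is to recover the slack in (8) and (9). We begin with a normalization. Fix $x^*\in X^*$ and let $T_i$ be the tangent of $f_i$ at $x^*$. Subtract $T_i$ from $f_i$ and from every $\ell_{t,i}$, and add $\sum_iT_i-F^*$ to $h$. This changes neither the iterates nor $G_t$, $D_{t,i}$, $A_{t,i}$ and $\delta_{t,i}$. We may therefore assume that $h$ and all $f_i$ are nonnegative and vanish at $x^*$. Lemma 12(a) and (5) then give
$$\|\nabla f_i(x)\|^2\le2Lf_i(x),\qquad \|y_{t,i}\|^2\le-2L\,\ell_{t,i}(x^*). \tag{12}$$

For $t\ge1$, define
$$\xi_t=-\frac{v_{t-1}}\gamma-g_{t-1}\in\partial h(x_t),\qquad J_t=h(x_{t-1})-h(x_t)+\langle\xi_t,v_{t-1}\rangle\ge0 .$$
The subgradient inequality and the definition of $J_t$ give
$$\langle\xi_t,x_t-x^*\rangle\ge h(x_t)\ge0,\qquad\langle\xi_t,x_{t-1}-x^*\rangle\ge h(x_{t-1})-J_t\ge-J_t. \tag{13}$$

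Write $a_{t,i}=\nabla f_i(x_t)$ and $\rho_t=\|x_t-x^*\|^2/(2\gamma)$, and set
$$\Phi_{t,i}=\Big(\theta+\frac{\theta^2}{2q}\Big)\|y_{t,i}\|^2-2\theta\langle a_{t,i},y_{t,i}\rangle .$$
The refined potential is the $\mathcal F_t$-measurable quantity
$$W_t=\big(\mathcal E_t+J_{t+1}\big)+c^2\Big(\rho_t-\frac{\ell_t(x_t)}2\Big)+\frac q{2L}\sum_i\Phi_{t,i}.$$

**Lemma 9.** *With $\eta=q\min\{q(1-\theta/2),\ \theta-\gamma L\}>0$, we have $\Delta W_t\le-\eta\sum_iD_{t,i}$.*

*Proof.* Abbreviate $a_i=a_{t,i}$, $y_i=y_{t-1,i}$, $\delta_i=a_i-y_i$, $u_i=a_{t,i}-a_{t-1,i}$ and $D_i=D_{t,i}$. We bound the drifts of the three parts of $W_t$ in turn.

*First part.* By the definition of $\xi_t$ and $\xi_{t+1}$,
$$v_{t-1}-\gamma\delta_{I_t}=v_t+\gamma(\xi_{t+1}-\xi_t).$$
Since $\langle\xi_t,v_t\rangle\le h(x_{t+1})-h(x_t)$, we have $\langle\xi_{t+1}-\xi_t,v_t\rangle\ge J_{t+1}$. Thus (8) improves to
$$\frac{\|v_t\|^2}{2\gamma}+J_{t+1}\le\frac{\|v_{t-1}-\gamma\delta_{I_t}\|^2}{2\gamma}. \tag{14}$$
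By Lemma 12(b), we may add $\|u_i\|^2/(2L)$ to the right-hand side of (9). Expanding the square in (14) and using (4) gives
$$\Delta(\mathcal E_t+J_{t+1})\le-J_t-q\sum_i\Big(qD_i+\frac{\|u_i\|^2}{2L}-\frac\gamma2\|\delta_i\|^2\Big). \tag{15}$$

*Second part.* By (13),
$$\begin{aligned}\rho_t-\rho_{t-1}&=-\tfrac12\langle g_{t-1}+\xi_t,\ x_t+x_{t-1}-2x^*\rangle\\&\le\ell_{t-1}(x^*)-\tfrac12\ell_{t-1}(x_t)-\tfrac12\ell_{t-1}(x_{t-1})+\tfrac12J_t .\end{aligned}$$
We have $\ell_{t-1}(x_t)=f(x_t)-\sum_iD_i$ and $\mathbb E_t[\ell_t(x_t)]=f(x_t)-(1-q)\sum_iD_i$. Together with (12), these give
$$\Delta\Big(\rho_t-\frac{\ell_t(x_t)}2\Big)\le\frac{J_t}2+\sum_i\Big(\big(1-\tfrac q2\big)D_i-\frac{\|a_i\|^2+\|y_i\|^2}{2L}\Big). \tag{16}$$

*Third part.* The slope $y_{t,i}$ equals $a_i$ with probability $q$, and $y_i$ otherwise. Therefore
$$\Delta\|y_{t,i}\|^2=q\big(\|a_i\|^2-\|y_i\|^2\big),\qquad\Delta\langle a_{t,i},y_{t,i}\rangle=\langle u_i,y_i\rangle+q\langle a_i,\delta_i\rangle .$$
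Using $2\langle a_i,\delta_i\rangle=\|\delta_i\|^2+\|a_i\|^2-\|y_i\|^2$, and then $-2\theta\langle u_i,y_i\rangle\le\|u_i\|^2+\theta^2\|y_i\|^2$, we get
$$\begin{aligned}\Delta\Phi_{t,i}&=\tfrac{\theta^2}2\big(\|a_i\|^2-\|y_i\|^2\big)-2\theta\langle u_i,y_i\rangle-q\theta\|\delta_i\|^2\\&\le\|u_i\|^2+\tfrac{\theta^2}2\big(\|a_i\|^2+\|y_i\|^2\big)-q\theta\|\delta_i\|^2 .\end{aligned} \tag{17}$$

Now add (15), $c^2$ times (16), and $q/(2L)$ times (17) summed over $i$. The terms in $u_i$ cancel. The terms in $\|a_i\|^2+\|y_i\|^2$ cancel because $c^2=q\theta^2/2$. The coefficient of $J_t$ is negative, and $c^2(1-q/2)=q^2\theta/2$ by (11). This leaves
$$\Delta W_t\le-q\sum_i\Big(q\big(1-\tfrac\theta2\big)D_i+(q\theta-\gamma L)\frac{\|\delta_i\|^2}{2L}\Big).$$
Each summand is affine in $\|\delta_i\|^2/(2L)$, which lies in $[0,D_i]$. Since $q+q\theta/2=\theta$, its values at the two endpoints are $q(1-\theta/2)D_i$ and $(\theta-\gamma L)D_i$. The lemma follows. ∎

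**Lemma 10.** *$W_t\ge0$ for all $t\ge0$.*

*Proof.* In this proof write $y_i=y_{t,i}$, $r_i=a_{t,i}-y_{t,i}$ and $\Gamma=\langle g_t,x_t-x^*\rangle$. Since $g_t=-v_t/\gamma-\xi_{t+1}$, inequality (13) gives
$$\Gamma\le-\frac{\langle v_t,x_t-x^*\rangle}\gamma+J_{t+1}.$$
By Young's inequality and $c\le1$,
$$c\,\Gamma\le\frac{\|v_t\|^2}{2\gamma}+c^2\rho_t+J_{t+1}.$$
We also have $\Gamma=\ell_t(x_t)-\ell_t(x^*)$. With $c'=c-c^2/2\in[0,c]$, it follows that
$$\begin{aligned}W_t&\ge c'\ell_t(x_t)-c\,\ell_t(x^*)+\sum_i\Big(qA_{t,i}+\frac q{2L}\Phi_{t,i}\Big)\\&=\sum_i\Big(c'f_i(x_t)+(q-c')A_{t,i}-c\,\ell_{t,i}(x^*)+\frac q{2L}\Phi_{t,i}\Big).\end{aligned}$$
Here $q-c'\ge0$ by (11). By (5) and (12), $2L$ times the $i$th summand is at least
$$\begin{aligned}&c'\|r_i+y_i\|^2+(q-c')\|r_i\|^2+c\|y_i\|^2+\big(\tfrac{\theta^2}2-q\theta\big)\|y_i\|^2-2q\theta\langle r_i,y_i\rangle\\&\qquad=q\|r_i\|^2+2(c'-q\theta)\langle r_i,y_i\rangle+\big(\tfrac{\theta^2}2+c+c'-q\theta\big)\|y_i\|^2 .\end{aligned}$$
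Both $c'$ and $q\theta$ lie in $[0,c]$, so this is at least
$$q\|r_i\|^2-2c\|r_i\|\|y_i\|+\tfrac{\theta^2}2\|y_i\|^2 .$$
The last expression is a perfect square, because $c^2=q\theta^2/2$. ∎

Lemmas 9 and 10 give $\sum_{t,i}\mathbb E[D_{t,i}]\le W_0/\eta$. Lemma 8 then proves the first assertion of part (a).

Finally, suppose that $F$ is $\mu$-strongly convex. Set
$$U_t=R_t+M_t+\mathcal E_t/q+bW_t,\qquad Z_t=G_t+\|v_{t-1}\|^2/\gamma+\sum_iD_{t,i}.$$
For a large enough constant $b$, inequality (6) and Lemmas 7 and 9 give $\Delta U_t\le-Z_t$. By Lemma 10, $U_t\ge G_t$.

We also have $U_t\le CZ_t$ for a deterministic constant $C$ that does not depend on $t$. This follows term by term:

- $R_t=\rho_t\le G_t/(\gamma\mu)$, $M_t\le G_t$, and $-\ell_t(x_t)\le\sum_iA_{t,i}\le\sum_iD_{t,i}$.
- $\mathcal E_t+J_{t+1}=O(Z_t)$ by (14) and (5).
- $\Phi_{t,i}=O(Z_t)$, because $\|a_{t,i}\|^2\le2LG_t$ and $\|y_{t,i}\|\le\|a_{t,i}\|+\|\delta_{t,i}\|$.

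Thus $(1+1/C)\,\mathbb E_t[U_t]\le U_{t-1}$, and $\mathbb E[G_t]$ decays geometrically. ∎

## 5 Extension to History-Dependent Sampling

The proof of Theorem 2 also covers sampling distributions that change during the run. Let $q_{t,i}=\mathbb P[i\in S_t\mid\mathcal F_{t-1}]$. Assume that there are constants $q>0$, $\Lambda$ and $\beta\ge0$ such that, almost surely and for all $t$ and $i$,
$$q_{t,i}\ge q,\qquad\mathbb E_t\Big[\mathbf 1\{i\in S_t\}\sum_{j\in S_t}\frac{L_j}{q_{t,j}}\Big]\le q_{t,i}\Lambda,$$
and
$$q_{t+1,i}\le q_{t,i}(1+\beta q_{t,i})\quad\text{whenever }i\notin S_t. \tag{18}$$
Condition (18) lets a probability grow by a constant factor over one expected waiting time. It does not restrict decreases, or changes made right after the index is drawn.

**Theorem 11.** *Under these assumptions, if $\sigma=1-\beta-\gamma\Lambda>0$, then all conclusions of Theorem 2 hold with this $\sigma$ and with $q_{1,i}$ in place of $q_i$ in $C_0$.*

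*Proof.* Redefine the energy as $\mathcal E_t=\|v_t\|^2/(2\gamma)+\sum_iq_{t+1,i}A_{t,i}$, which is $\mathcal F_t$-measurable. Equation (4) and Lemmas 5 and 7 hold with $q_{t,i}$ in place of $q_i$. Since $A_{t,i}$ vanishes for $i\in S_t$, condition (18) gives
$$\mathbb E_t[q_{t+1,i}A_{t,i}]\le q_{t,i}(1+\beta q_{t,i})(1-q_{t,i})D_{t,i}\le\big(q_{t,i}-(1-\beta)q_{t,i}^2\big)D_{t,i}.$$
Using this in the proof of Lemma 6 yields $\Delta\mathcal E_t\le-\sigma\sum_iq_{t,i}^2D_{t,i}$. It also yields (7), because $2\gamma\Lambda-(1-\beta)\le1$. Section 4.3 now applies with $q_{t,i}$ in place of $q_i$. ∎

## 6 Conclusions and Open Problems

We have shown that SAG keeps its fast rate under proximal steps and arbitrary sampling. The time a gradient spends in memory serves as its importance weight. Under uniform sampling, the first two moments of that time give the exact limit on the step size.

Several questions remain. For non-uniform serial sampling, our sufficient condition $\gamma L_i<q_i$ and the necessary condition $\gamma L_i<2q_i/(2-q_i)$ differ slightly, and we do not know the exact boundary. The threshold of Theorem 3 concerns convergence in expectation, and almost sure convergence may hold for larger steps. The theorem also gives no explicit rate near the threshold.

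Practical implementations estimate the $L_i$ by line search, which our results do not cover. Lemma 6 uses smoothness only through the inequality $\|\delta_{t,i}\|^2\le2L_iD_{t,i}$. This inequality can be tested whenever $i$ is drawn, so it may be a useful basis for such a rule.

## Appendix A. Technical Tools

The following facts are standard; see Nesterov (2004, Theorem 2.1.5) and Beck (2017, Chapter 6).

**Lemma 12.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex with an $L$-Lipschitz gradient, and let $h$ be proper, closed and convex.*

*(a) If $\varphi\ge0$, then $\|\nabla\varphi(x)\|^2\le2L\varphi(x)$ for all $x$.*

*(b) For all $x$ and $z$,*
$$\varphi(z)\ge\varphi(x)+\langle\nabla\varphi(x),z-x\rangle+\frac{\|\nabla\varphi(z)-\nabla\varphi(x)\|^2}{2L}.$$

*(c) The map $\operatorname{prox}_{\gamma h}$ is nonexpansive, and $x=\operatorname{prox}_{\gamma h}(z)$ if and only if $(z-x)/\gamma\in\partial h(x)$.*

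Part (a) follows from $0\le\varphi(x-\nabla\varphi(x)/L)\le\varphi(x)-\|\nabla\varphi(x)\|^2/(2L)$.

**Lemma 13** (renewal theorem; Feller, 1968, Chapter XIII). *Let $(p_k)_{k\ge1}$ be a probability distribution with finite mean $m$ and $\gcd\{k:p_k>0\}=1$. If $b_0=1$ and $b_t=\sum_{k=1}^tp_kb_{t-k}$ for $t\ge1$, then $b_t\to1/m$.*

## References

A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

D. Blatt, A. O. Hero, and H. Gauchman. A convergent incremental gradient method with a constant step size. *SIAM Journal on Optimization*, 18(1):29–51, 2007.

A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In *NIPS*, 2014.

D. Driggs, J. Liang, and C.-B. Schönlieb. On biased stochastic gradient estimation. *Journal of Machine Learning Research*, 23, 2022.

W. Feller. *An Introduction to Probability Theory and Its Applications*, volume I. Wiley, third edition, 1968.

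R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, and P. Richtárik. SGD: General analysis and improved rates. In *ICML*, 2019.

R. M. Gower, P. Richtárik, and F. Bach. Stochastic quasi-gradient methods: Variance reduction via Jacobian sketching. *Mathematical Programming*, 188:135–192, 2021.

G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Mathematical Programming*, 171:167–215, 2018.

N. Le Roux, M. Schmidt, and F. Bach. A stochastic gradient method with an exponential convergence rate for finite training sets. In *NIPS*, 2012.

J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM Journal on Optimization*, 25(2):829–855, 2015.

M. Morin and P. Giselsson. Cocoercivity, smoothness and bias in variance-reduced stochastic gradient methods. *Numerical Algorithms*, 91, 2022.

Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

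G. Neu and G. Bartók. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. *Journal of Machine Learning Research*, 17, 2016. arXiv:1503.05087.

G. Neu and M. Valko. Online combinatorial optimization with stochastic decision sets and adversarial losses. In *NIPS*, 2014.

X. Qian, Z. Qu, and P. Richtárik. SAGA with arbitrary sampling. In *ICML*, 2019.

M. Schmidt, R. Babanezhad, M. O. Ahmed, A. Defazio, A. Clifton, and A. Sarkar. Non-uniform stochastic average gradient method for training conditional random fields. In *AISTATS*, 2015.

M. Schmidt, N. Le Roux, and F. Bach. Minimizing finite sums with the stochastic average gradient. *Mathematical Programming*, 162:83–112, 2017.

N. D. Vanli, M. Gürbüzbalaban, and A. Ozdaglar. Global convergence rate of proximal incremental aggregated gradient methods. *SIAM Journal on Optimization*, 28(2):1282–1300, 2018.

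S. Wang and M. Ji. A lightweight method for tackling unknown participation statistics in federated averaging. In *ICLR*, 2024.

L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 24(4):2057–2075, 2014.
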